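\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\I}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\capa}{\mathsf{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Poi}{\mathrm{Poi}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{A Square-Root Law for the Capacity of Molecular Timing Channels with Reacting Particles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chemical degradation is a standard remedy for the memory of a diffusion channel. This work determines, up to constant factors, how much capacity a network of first-order conversion and degradation reactions can provide at high release rates. Particles diffuse independently, in a homogeneous medium without flow, toward an absorbing receiver. On the way they convert among $k$ species or are destroyed. The reaction rates are arbitrary, and so are the diffusion coefficients, up to a common upper limit. The receiver records arrival times and distinguishes $r\le k$ classes of particles. The transmitter releases $\lambda$ particles per unit time on average, without feedback, time slots, or guard intervals. It is shown that every such channel has capacity $O(\sqrt{rk}\,\ln^3(k\lambda))$, with an absolute constant. For fixed $\epsilon>0$, large $\lambda$, and $k\le\lambda^{1-\epsilon}$, rings of reactions attain this order, so the best capacity is $\Theta(\sqrt{rk}\,\ln^3\lambda)$. Hence, in this range, internal states that the receiver cannot identify increase the capacity by the square root of their number. It also follows that the sharp particle lifetime assumed in earlier work is expensive: for a receiver with one class, matching its capacity takes at least $\lambda^{2/3}$ species, up to logarithmic factors. The upper bound rests on a new estimate for the set of frequencies at which a Markov generator has a large resolvent.
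\end{abstract}

\section{Introduction}

In a molecular timing channel, a message is written in the instants at which particles are released, and it is read from the instants at which they reach a receiver. When the particles move by diffusion, their delays are heavy tailed and they overtake one another. Particles of one kind cannot be told apart, so the receiver does not know which arrival belongs to which release. This loss of order is the main obstacle to finding the capacity in bits per second \cite{sri12,rose16}.

Farsad, Murin, Eckford, and Goldsmith \cite{farsad} removed the obstacle by giving the particles a finite lifetime. In their model a particle vanishes at a prescribed age, and a guard interval of the same length makes the channel memoryless. For $M$ particles released together, they obtained achievable rates that grow polylogarithmically in $M$ and an upper bound that grows linearly. They proposed enzymes or other reactions as a way to impose the lifetime, and they left open both realistic degradation laws and channels with memory.

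A reaction, however, does not destroy a particle at a prescribed age. One first-order reaction gives an exponential lifetime. Anything sharper requires the particle to keep time by passing through intermediate species. The question behind the finite-lifetime model is therefore a question about a resource: {\em how much capacity can be obtained from a chemistry with $k$ species?}

Earlier capacity results start from a given propagation law. Eckford and Chae \cite{eckchae} found scaling laws in discrete time for particles that neither change species nor disappear. Computable bounds for a slotted Poisson channel with a given finite impulse response appear in \cite{lti}. Chou \cite{chou} evaluated particular receiver reaction circuits through their frequency responses and noise spectra. Enzymatic degradation \cite{noel} and reactive signaling \cite{jamali} have been studied as means of suppressing interference. We know of no earlier bound that has the correct order in the number of species and holds uniformly over reaction networks.

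In this work, we optimize over all spatially homogeneous networks in which a reaction either converts one particle into another or destroys it. The particles stay discrete and time stays continuous. No Poisson or Gaussian approximation is part of the model. Let $d$ be the distance to the receiver, $D$ the upper limit on the diffusion coefficients, and $r$ the number of classes that the receiver can distinguish. Let $\lambda$ be the number of particles released per diffusion time $d^2/D$. We prove that the best capacity is
\begin{align}\label{eq:law}
\Theta\Big(\frac{D}{d^2}\,\sqrt{rk}\;\ln^3\lambda\Big)\quad\text{nats per second},
\end{align}
for large $\lambda$ and uniformly in $1\le r\le k\le\lambda^{1-\epsilon}$, where $\epsilon>0$ is fixed. The case $r=k=1$ covers exponential degradation. The case $r=k$ shows that no reactions improve, in order, on $k$ independent molecule types. The case of most interest is $r=1$, where all arrivals look the same and the capacity nevertheless grows as $\sqrt k$.

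The square root is suggested by the theorem of Aldous and Shepp \cite{aldous}, according to which a $k$-state lifetime has relative standard deviation at least $1/\sqrt k$. A variance bound cannot give a converse, though. With many particles, a transmitter can use components of the response whose amplitude is a negative power of $\lambda$, and these need not show in the variance. Moreover, a network can pass many narrow bands at widely separated frequencies. We must bound the total width of all these bands.

The closest mathematical results concern eigenvalues. Dmitriev and Dynkin \cite{dd} confined the eigenvalues of a Markov generator to a sector, which limits the coherence of a chemical oscillation \cite{barato}. Baumann and Linnhoff-Popien \cite{baumann} recently bounded the number of coherent modes, using a spanning-tree polynomial with nonnegative coefficients. Our Lemma~\ref{lem:tree} is a simple estimate of the same kind, and we claim no novelty for that mechanism. Eigenvalues alone do not control a frequency response, because a generator can be far from normal. Our new step, Theorem~\ref{th:count}, counts {\em approximate} eigenvectors and integrates the count over frequency. We then convert this count into a bound on the information carried by discrete particles.

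Section~\ref{sec:model} defines the channel, and Section~\ref{sec:main} states the scaling law. Section~\ref{sec:band} bounds the bandwidth of a reaction network. The upper bound on capacity is proved in Section~\ref{sec:ub}, and the matching construction is given in Section~\ref{sec:ring}. Section~\ref{sec:concl} concludes.

\section{System Model and Problem Formulation}\label{sec:model}

\subsection{Notation}

Logarithms are natural, and $\I$ is the imaginary unit. The letters $C$ and $c$ stand for positive absolute constants that may change from line to line. We write $|u|$ for the Euclidean norm, $\one$ for the all-ones vector, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. For functions, $\|\cdot\|$ is the $L^2$ norm. The singular values of a matrix are $s_1\ge s_2\ge\cdots$, and $\preceq$ is the positive semidefinite order. Relative entropy is denoted by $\mathsf D(\cdot\|\cdot)$, and $\Poi(\Lambda)$ is the law of a Poisson process with intensity $\Lambda$. We also use
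\begin{align}\label{eq:ell}
\ell(y,b)\triangleq y\ln(y/b)-y+b\le (y-b)^2/b,\qquad y\ge0,\ b>0.
\end{align}

\subsection{Molecular Timing Channel with Reactions}

The transmitter and the receiver lie on a line. We measure length in units of $d$ and time in units of $d^2/D$, so that $d=D=1$. The model consists of the following assumptions.

\begin{enumerate}[label={\bf A\arabic*})]
\item The transmitter may release any of $k$ species at any time. It is synchronized with the receiver and has no feedback. The medium is initially empty.
\item Particles evolve independently. A particle of species $i$ diffuses with coefficient $D_i\in(0,1]$, and there is no flow.
\item A particle of species $i$ turns into species $j\ne i$ at rate $Q_{ij}\ge0$, and it is destroyed at rate $-\sum_{j=1}^kQ_{ij}\ge0$. These rates depend on neither position nor time.
\item A particle is absorbed when it first reaches the receiver. If its species is then $i$, it is reported in class $a\in\{1,\dots,r\}$ with probability $B_{ia}$, where $\sum_aB_{ia}\le1$. The receiver observes the exact time and the class of each report.
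\end{enumerate}

We call $\mathcal N=(Q,(D_i),B)$ a {\em network} with $k$ species and $r$ classes. It is a {\em lifetime network} if all $D_i$ equal $1$, each species is always reported in one fixed class, and no reaction changes the class. In a lifetime network the chemistry does nothing except decide when a particle is destroyed.

\subsection{Capacity Formulation}

\begin{definition}[Code]
For an integer $T$, a $(T,R,\lambda)$ code assigns to each of $\lceil e^{RT}\rceil$ messages a list of at most $\lambda T$ pairs $(x_j,i_j)$. Here $x_j\in[0,T)$ is a release time and $i_j$ is a species. The decoder is a function of the record $Y$ of the reports made during $[0,T]$.
\end{definition}

\begin{definition}[Capacity]
The capacity $\capa(\mathcal N,\lambda)$ is the supremum of the rates $R$ for which there are $(T,R,\lambda)$ codes whose average error probability vanishes as $T\to\infty$. Its supremum over networks with $k$ species and $r$ classes is denoted by $\capa_{k,r}(\lambda)$. Its supremum over lifetime networks of the same size is denoted by $\capa^{\mathrm{lt}}_{k,r}(\lambda)$.
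\end{definition}

\begin{rem}
The best network may depend on $\lambda$, and no limit is placed on its reaction rates. The constraint on the transmitter is only an average over the codeword, so arbitrarily large bursts are allowed.
\end{rem}

\subsection{The Channel Response}

Without reactions, and with unit diffusion coefficient, the delay has the L\'evy density
\begin{align*}
f(\theta)=\frac{e^{-1/(4\theta)}}{\sqrt{4\pi\theta^3}},\qquad\text{with}\qquad \varphi(z)\triangleq\int_0^\infty f(\theta)e^{-z\theta}d\theta=e^{-\sqrt z}.
\end{align*}
For $\re z\ge0$ we have
\begin{align}\label{eq:phi}
e^{-\sqrt{|z|}}\le|\varphi(z)|\le e^{-\sqrt{|z|/2}}.
\end{align}
Let $\bar F(\theta)=\int_\theta^\infty f$. The ratio $f/\bar F$ is continuous and vanishes at $0$ and at $\infty$, so $\eta\triangleq\sup f/\bar F$ is a finite absolute constant.

Let $g_{ia}(t)$ be the probability density of a class-$a$ report at time $t$, for a particle released as species $i$ at time $0$. Let $G(\omega)=\int g(t)e^{-\I\omega t}dt$ be the corresponding $k\times r$ frequency response, and let $V=\diag(1/D_i)\succeq I$.

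\begin{lemma}\label{lem:resp}
Every network satisfies
\begin{align}
\sum_a g_{ia}(t)&\le\eta\Big(1-\int_0^t\sum_ag_{ia}\Big),\label{eq:hazard}\\
G(\omega)&=\int_0^\infty f(\theta)\,e^{\theta V(Q-\I\omega I)}B\,d\theta.\label{eq:G}
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $\xi_t$ be the species at time $t$, let $\zeta$ be the time of destruction, and put $\theta(t)=\int_0^tD_{\xi_s}ds$. Given the species path, the position is a diffusion with unit coefficient run on the clock $\theta(t)$. Hence
\begin{align*}
g_{ia}(t)=\E_i\big[\mathbb 1\{t<\zeta\}\,D_{\xi_t}f(\theta(t))\,B_{\xi_ta}\big].
\end{align*}
The sum over $a$ is at most $\eta\,\E_i[\mathbb 1\{t<\zeta\}\bar F(\theta(t))]$. This expectation is the probability that the particle is still in the medium, which gives \eqref{eq:hazard}. On the clock $\theta$, the species process has generator $VQ$, and real time advances at rate $1/D_\xi$. Changing variables from $t$ to $\theta$ and applying the Feynman--Kac formula gives \eqref{eq:G}.
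\end{IEEEproof}

\section{The Capacity Scaling Law}\label{sec:main}

The following theorem is the main result of this work.

\begin{theorem}\label{th:main}
There are absolute constants $c_1,c_2>0$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item For all $\lambda\ge2$ and $1\le r\le k$,
\begin{align}\label{eq:ub}
\capa_{k,r}(\lambda)\le c_2\sqrt{rk}\,\ln^3(k\lambda).
\end{align}
\item For each $\epsilon\in(0,1)$ there is a $\lambda_0(\epsilon)$ such that, for $\lambda\ge\lambda_0(\epsilon)$ and $1\le r\le k\le\lambda^{1-\epsilon}$,
\begin{align}\label{eq:lb}
\capa_{k,r}(\lambda)\ge c_1\epsilon^3\sqrt{rk}\,\ln^3\lambda .
\end{align}
If moreover $k\le\lambda^{2(1-\epsilon)/3}$, then $\capa^{\mathrm{lt}}_{k,r}(\lambda)$ satisfies the same lower bound.
\end{enumerate}
\end{theorem}

In the range of part (b) we have $\ln(k\lambda)\le2\ln\lambda$, so the two bounds give \eqref{eq:law}. The last statement says that, in the smaller range, control of the lifetime alone is order optimal.

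The theorem also puts a price on the lifetime assumed in \cite{farsad}. Consider one species that vanishes exactly at age $\tau$, so that $g=f\,\mathbb 1_{[0,\tau]}$. Let $\capa_\tau(\lambda)$ be the capacity of this channel under the definitions above, which impose no guard intervals.

\begin{cor}\label{cor:life}
For each $\tau>0$ there is a $c_\tau>0$ such that the following holds for all large $\lambda$. Any network with one class and $\capa(\mathcal N,\lambda)\ge\capa_\tau(\lambda)$ has at least $c_\tau\lambda^{2/3}(\ln\lambda)^{-20/3}$ species.
\end{cor}

The proof is given at the end of Section~\ref{sec:ring}.

\begin{rem}
For a spherical absorbing receiver in three dimensions, the hitting-time density is $f$ multiplied by a geometric factor in $(0,1)$, where $d$ is the distance to the surface \cite{yilmaz}. This factor can be absorbed into $B$. Part (a) then holds unchanged. The proof of part (b) also applies, with a threshold $\lambda_0$ that depends on the factor.
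\end{rem}

The three factors in the upper bound arise as follows. Diffusion smooths the response of the chemistry over frequency windows of width about $\ln^2(k\lambda)$. Counted with multiplicity, a network can keep $O(\sqrt{rk})$ such windows open (Theorems~\ref{th:count} and \ref{th:rank}). Each resulting degree of freedom carries $O(\ln(k\lambda))$ nats (Section~\ref{sec:ub}).

\section{The Bandwidth of a Reaction Network}\label{sec:band}

\subsection{An Adapted Inner Product}

Fix $\sigma\in(0,1]$ and define
\begin{align*}
K=\sigma I-VQ,\qquad A(\omega)=K+\I\omega V,\qquad w^{\mathsf T}=\one^{\mathsf T}K^{-1},\qquad W=\diag(w).
\end{align*}
The matrix $K^{-1}=\int_0^\infty e^{-\theta K}d\theta$ has nonnegative entries, a positive diagonal, and row sums at most $1/\sigma$. Therefore
\begin{align}\label{eq:w}
w_j>0,\qquad (K^{-1})_{ij}\le w_j,\qquad \sum_jw_j\le k/\sigma .
\end{align}
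Let $\langle u,v\rangle_w=u^*Wv$, and let $\|\cdot\|_w$ denote both the associated norm and the operator norm it induces.

The real matrix $WK$ has nonpositive off-diagonal entries and positive row sums, and its column sums equal $1$. Write $WK=E+\I H$ with $E$ and $H$ Hermitian. Then $E$ is real, symmetric, and strictly diagonally dominant with positive diagonal, so it is positive definite. We have
\begin{align}\label{eq:form}
\langle u,A(\omega)u\rangle_w=u^*Eu+\I\,(u^*Hu+\omega\,u^*WVu).
\end{align}
Let $\kappa_1,\dots,\kappa_k$ be the eigenvalues of $E^{-1/2}HE^{-1/2}$.

\begin{lemma}\label{lem:tree}
For every $q\ge1$, at most $3k/q$ of the $\kappa_j$ satisfy $|\kappa_j|\ge q$. In particular, $|u^*Hu|\le3k\,u^*Eu$ for all $u$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:tree}.
\end{IEEEproof}

Together with \eqref{eq:form} and $V\succeq I$, the lemma gives $|\omega|\,\|u\|_w^2\le(1+3k)|\langle u,A(\omega)u\rangle_w|$. Thus, for $\omega\ne0$,
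\begin{align}\label{eq:inv}
\|A(\omega)^{-1}\|_w\le4k/|\omega| .
\end{align}

\subsection{Counting Approximate Eigenvectors}

For $h>0$, let $n_h(\omega)$ be the number of singular values of $A(\omega)$, with respect to $\langle\cdot,\cdot\rangle_w$, that are at most $h$. This function is even. It has bounded support by \eqref{eq:inv}. Its level sets are semialgebraic subsets of the line, so it is a step function.

The bound \eqref{eq:inv} allows $n_h$ to be nonzero up to frequencies of order $kh$. The next theorem shows that this happens only on a sparse set.

\begin{theorem}\label{th:count}
For every network, every $\sigma\in(0,1]$, and all $h>0$ and $\Omega\ge4h$,
\begin{align}\label{eq:count}
\int_{|\omega|\ge\Omega}n_h(\omega)\,d\omega\le C\,\frac{kh^2}{\Omega}.
\end{align}
\end{theorem}

\begin{IEEEproof}
Put $S=WV$, $\hat E=S^{-1/2}ES^{-1/2}$, $\hat H=S^{-1/2}HS^{-1/2}$, and $\hat K=\hat E+\I\hat H$. Suppose $\|A(\omega)u\|_w\le h\|u\|_w$, and let $v=S^{1/2}u$. Since $V\succeq I$,
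\begin{align*}
|(\hat K+\I\omega I)v|=|S^{-1/2}WA(\omega)u|\le\|A(\omega)u\|_w\le h\|u\|_w\le h|v|.
\end{align*}
Let $P_\omega$ be the orthogonal projection onto the right singular vectors of $\hat K+\I\omega I$ whose singular values are at most $h$. By the min-max principle, $\Tr P_\omega\ge n_h(\omega)$.

We first show that these projections cannot accumulate in any one direction. Let $R_\omega=(\hat K+(h+\I\omega)I)^{-1}$. Then $P_\omega=R_\omega Z_\omega$, where $Z_\omega=(\hat K+(h+\I\omega)I)P_\omega$ has norm at most $2h$. Hence $P_\omega=P_\omega P_\omega^*\preceq4h^2R_\omega R_\omega^*$. Since $\hat E\succeq0$, we have $\|e^{-t\hat K}\|\le1$, and Plancherel's theorem gives
\begin{align*}
\int_{-\infty}^\infty R_\omega R_\omega^*\,d\omega=2\pi\int_0^\infty e^{-2ht}e^{-t\hat K}e^{-t\hat K^*}dt\preceq\frac\pi h I.
\end{align*}
It follows that
\begin{align}\label{eq:rho}
\rho\triangleq\frac1{4\pi h}\int_\Omega^{2\Omega}P_\omega\,d\omega\quad\text{satisfies}\quad0\preceq\rho\preceq I.
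\end{align}
Let $m=\Tr\rho$. We will bound $m$ with the help of Lemma~\ref{lem:tree}.

Let $\omega\in[\Omega,2\Omega]$, and let $v$ be a unit vector in the range of $P_\omega$. From $|(\hat K+\I\omega I)v|\le h$ we get $v^*\hat Ev\le h$, $-v^*\hat Hv\ge\Omega-h$, and $|\hat Kv|\le2\Omega+h\le\frac94\Omega$. Summing over an orthonormal basis of the range and integrating over $\omega$ yields
\begin{align}\label{eq:traces}
\Tr(\rho\hat E)\le hm,\qquad-\Tr(\rho\hat H)\ge(\Omega-h)m,\qquad\|\hat K\rho^{1/2}\|_F\le\tfrac94\Omega\sqrt m .
\end{align}

Take $q=\Omega/(4h)\ge1$ and set $X=\rho^{1/2}(-\hat H-q\hat E)\rho^{1/2}$. By \eqref{eq:traces}, $\Tr X\ge\Omega m/2$. The matrix $-\hat H-q\hat E$ is congruent to $-E^{-1/2}HE^{-1/2}-qI$. By Lemma~\ref{lem:tree} it has at most $3k/q$ positive eigenvalues, and so does $X$. Let $P_+$ project onto the positive eigenspace of $X$. Then
\begin{align}
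\frac{\Omega m}2\le\Tr(P_+X)&\le-\Tr(P_+\rho^{1/2}\hat H\rho^{1/2})\label{eq:c1}\\
&\le\sqrt{3k/q}\;\|\rho^{1/2}\hat H\rho^{1/2}\|_F\label{eq:c2}\\
&\le\sqrt{3k/q}\;\tfrac94\Omega\sqrt m .\label{eq:c3}
\end{align}
Here \eqref{eq:c1} uses $\hat E\succeq0$, and \eqref{eq:c2} is the Cauchy--Schwarz inequality. For \eqref{eq:c3}, note that $\I\rho^{1/2}\hat H\rho^{1/2}$ is the skew-Hermitian part of $\rho^{1/2}\hat K\rho^{1/2}$, and apply \eqref{eq:rho} and \eqref{eq:traces}.

We conclude that $m\le243\,kh/\Omega$. Therefore $\int_\Omega^{2\Omega}n_h\le4\pi hm\le Ckh^2/\Omega$. Summing over $\Omega,2\Omega,4\Omega,\dots$ and over both signs of $\omega$ proves \eqref{eq:count}.
\end{IEEEproof}

\subsection{The Effective Rank of the Frequency Response}

We use two classical facts about matrices on an inner product space.
\begin{itemize}
\item {\em Von Neumann's inequality} \cite{vn}, in its half-plane form: if $\re\langle u,Au\rangle>0$ for $u\ne0$ and $\psi$ is holomorphic on $\re z>0$, then $\|\psi(A)\|\le\sup_{\re z>0}|\psi(z)|$.
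\item {\em Horn's inequality} \cite[Sec. 3.3]{hj}: $\prod_{j\le m}s_j(XY)\le\prod_{j\le m}s_j(X)s_j(Y)$ for every $m$.
\end{itemize}

\begin{theorem}\label{th:rank}
Let $1\le r\le k$ and $0<\delta\le1/2$. Every network has the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\|G(\omega)\|\le\Gamma/(1+\omega^2)$ for all $\omega$, where $\Gamma=Ck^8\ge1$.
\item There is a step function $\varrho$ with bounded support and
\begin{align}\label{eq:varrho}
\int\varrho(\omega)\,d\omega\le C\sqrt{rk}\,\ln^2(k/\delta),
\end{align}
such that every $G(\omega)$ is within $\delta$, in spectral norm, of a matrix of rank at most $\varrho(\omega)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Write $A=A(\omega)$. The matrix $\varphi(A)B$ is obtained from \eqref{eq:G} by inserting the factor $e^{-\sigma\theta}$. The entries of $e^{\theta V(Q-\I\omega I)}B$ have modulus at most $1$. Each entry of $G(\omega)$ therefore changes by at most $1-e^{-\sqrt\sigma}$, and
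\begin{align}\label{eq:shift}
\|G(\omega)-\varphi(A)B\|\le k\sqrt\sigma .
\end{align}

Some weights $w_j$ may be extremely small, so we need a way to return from $\|\cdot\|_w$ to the Euclidean norm. The Feynman--Kac formula gives $|(e^{-\theta A})_{ij}|\le(e^{-\theta K})_{ij}$. By \eqref{eq:w}, it follows that $|(A^{-1})_{ij}|\le w_j$, so every entry of $A^{-1}u$ has modulus at most $\sqrt{k/\sigma}\,\|u\|_w$. Also $\|By\|_w\le\sqrt{k/\sigma}\,|y|$. Hence, for every $k\times k$ matrix $Z$,
\begin{align}\label{eq:convert}
\|A^{-1}ZB\|\le k^{3/2}\sigma^{-1}\|Z\|_w .
\end{align}

(a) For $|\omega|\le1$ it suffices to note that $\|G(\omega)\|_F\le\sqrt k$. For $|\omega|>1$, choose $\sigma=\omega^{-4}$. By \eqref{eq:phi}, $z^7\varphi(z)$ is bounded on the right half-plane. Von Neumann's inequality, which applies by \eqref{eq:form}, and \eqref{eq:inv} give
\begin{align*}
\|A\varphi(A)\|_w\le\|A^{-1}\|_w^6\,\|A^7\varphi(A)\|_w\le C(k/|\omega|)^6.
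\end{align*}
Now \eqref{eq:shift}, and \eqref{eq:convert} with $Z=A\varphi(A)$, show that $\|G(\omega)\|\le Ck^8/\omega^2$.

(b) Choose
\begin{align*}
\sigma=(\delta/2k)^2,\qquad J=\lceil2\ln(40k^{7/2}\delta^{-3})\rceil,\qquad h_0=8J^2,\qquad h=4h_0 .
\end{align*}
We factor
\begin{align*}
A\varphi(A)=\psi(A)R^J,\qquad R=h_0(h_0I+A)^{-1},\qquad\psi(z)=z(1+z/h_0)^J\varphi(z).
\end{align*}
Since $\ln(1+x)\le\sqrt x$ for $x\ge0$, \eqref{eq:phi} gives $|\psi(z)|\le|z|e^{-\sqrt{|z|/8}}\le5$ on the right half-plane. Thus $\|\psi(A)\|_w\le5$.

Let $n=n_h(\omega)$, and take singular values with respect to $\langle\cdot,\cdot\rangle_w$. All singular values of $R$ are at most $1$, by \eqref{eq:form}. All but $n$ of them are at most $h_0/(h-h_0)=1/3$. If $2n<k$, Horn's inequality gives
\begin{align*}
s_{2n+1}(R^J)^{2n+1}\le\prod_{j\le2n+1}s_j(R)^J\le3^{-J(n+1)}.
\end{align*}
So there is a matrix $Z$ of rank at most $2n$ with $\|R^J-Z\|_w\le e^{-J/2}$. If $2n\ge k$, we may take $Z=R^J$. By \eqref{eq:shift} and \eqref{eq:convert},
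\begin{align*}
\|G(\omega)-A^{-1}\psi(A)ZB\|\le k\sqrt\sigma+5k^{3/2}\sigma^{-1}e^{-J/2}\le\delta .
\end{align*}
The approximating matrix has $r$ columns, so its rank is at most $\varrho(\omega)\triangleq\min\{r,2n_h(\omega)\}$. Finally, Theorem~\ref{th:count} with $\Omega=4h\sqrt{k/r}$ gives
\begin{align*}
\int\varrho\le2\Omega r+Ckh^2/\Omega\le Ch\sqrt{rk}.
\end{align*}
Since $h=32J^2\le C\ln^2(k/\delta)$, this is \eqref{eq:varrho}.
\end{IEEEproof}

\section{The Upper Bound}\label{sec:ub}

A codeword produces reports with mean intensities $\Lambda_a(t)=\sum_jg_{i_ja}(t-x_j)$. Two difficulties remain. The output is not a Poisson process, and its law is not determined by $\Lambda$. In addition, the intensities need not be bounded uniformly in $T$, because the transmitter may concentrate its particles in bursts. The next two lemmas deal with these points in turn. The overall plan, a comparison with a product law followed by a covering argument, was used for the noisy permutation channel by Tang and Polyanskiy \cite{tang}.

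\begin{lemma}\label{lem:poi}
For every codeword, and all integrable functions $\hat\Lambda_1,\dots,\hat\Lambda_r\ge1$ on $[0,T]$, the law $P_Y$ of the output satisfies
\begin{align*}
\mathsf D\big(P_Y\,\|\,\Poi(\hat\Lambda)\big)\le r\eta T+\sum_a\int_0^T\ell(\Lambda_a,\hat\Lambda_a)\,dt.
\end{align*}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:poi}.
\end{IEEEproof}

Let $\Lambda^\circ(t)=\sum_{l\ge0}\Lambda(t+2lT)$, for $0\le t<2T$, be the intensity wrapped around a circle of length $2T$.

\begin{lemma}\label{lem:cover}
Fix a network with $1\le r\le k$, and let $\lambda\ge2$. For all large $T$ there is a finite set $\mathcal Z\subset L^2([0,2T];\mathbb R^r)$ with
\begin{align*}
\ln|\mathcal Z|\le CT\sqrt{rk}\,\ln^3(k\lambda),
\end{align*}
such that every codeword has $\|\Lambda^\circ-\tilde\Lambda\|^2\le36T$ for some $\tilde\Lambda\in\mathcal Z$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:cover}.
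\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}(a)]
Fix a network and a code. To each codeword assign an element $\tilde\Lambda\in\mathcal Z$ as in Lemma~\ref{lem:cover}, and set $\hat\Lambda_a=1+\max\{\tilde\Lambda_a,0\}$. Write $e_a=|\Lambda^\circ_a-\tilde\Lambda_a|$, and recall that $0\le\Lambda_a\le\Lambda_a^\circ$.

Where $\Lambda_a\ge\hat\Lambda_a$, \eqref{eq:ell} gives $\ell(\Lambda_a,\hat\Lambda_a)\le e_a^2$. Elsewhere,
\begin{align*}
\ell(\Lambda_a,\hat\Lambda_a)\le\hat\Lambda_a-\Lambda_a\le1+e_a+(\Lambda^\circ_a-\Lambda_a).
\end{align*}
In both cases $\ell(\Lambda_a,\hat\Lambda_a)\le2+e_a^2+(\Lambda_a^\circ-\Lambda_a)$. Moreover,
\begin{align*}
\sum_a\int_0^T(\Lambda^\circ_a-\Lambda_a)\,dt\le\lambda T\max_i\int_T^\infty\sum_ag_{ia}=o(T),
\end{align*}
uniformly over codewords. Lemma~\ref{lem:poi} therefore gives $\mathsf D(P_Y\|\Poi(\hat\Lambda))\le CrT+o(T)$ for every codeword.

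Let $U$ be the uniform message. Both $\tilde\Lambda$ and $\hat\Lambda$ are functions of $U$, and $\hat\Lambda$ is a function of $\tilde\Lambda$. Hence
\begin{align*}
I(U;Y)&\le\ln|\mathcal Z|+I(U;Y\,|\,\tilde\Lambda)\\
&\le\ln|\mathcal Z|+\E\,\mathsf D\big(P_{Y|U}\,\|\,\Poi(\hat\Lambda)\big)\\
&\le CT\sqrt{rk}\,\ln^3(k\lambda)+CrT+o(T).
\end{align*}
Since $r\le\sqrt{rk}$, Fano's inequality gives \eqref{eq:ub} with a constant that does not depend on the network.
\end{IEEEproof}

\section{Ring Networks and the Lower Bound}\label{sec:ring}

We begin with an achievable rate for an arbitrary scalar response.

\begin{lemma}\label{lem:ach}
Suppose each particle is independently reported with delay density $g$, where $p=\int g\in(0,1]$. Let $F=-F$ be a finite union of bounded intervals, of total length $2\pi\beta$ with $\beta\ge1$. If $|G(\omega)|\ge\gamma>0$ on $F$ and $\lambda\ge4$, then the capacity is at least
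\begin{align}\label{eq:ach}
\frac\beta2\,\ln\frac{\gamma^2\lambda}{5000\,p\,\beta\ln\lambda}.
\end{align}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:ach}.
\end{IEEEproof}

We next construct networks with a wide passband.

\begin{definition}[Ring]
A ring of length $L$ and speed $\nu$ has species $0,\dots,L-1$, all with unit diffusion coefficient. Each species reacts at rate $L\nu$. Species $j<L-1$ becomes species $j+1$. Species $L-1$ becomes species $0$ with probability $e^{-1/10}$ and is otherwise destroyed. Particles are released as species $0$. In a {\em plain} ring, every species is reported. In a {\em gated} ring, only the species $j<\lceil\sqrt L\rceil$ are reported.
\end{definition}

A plain ring is a lifetime network. A particle in a ring completes about $\nu$ laps per unit time, and the first $\sqrt L$ or so harmonics of this rotation are coherent. Each such harmonic carries a copy of the diffusion passband to a new frequency. The next lemma makes this precise.

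\begin{lemma}\label{lem:ring}
There is an absolute constant $\nu_0$ such that, for $\nu\ge\nu_0$ and $L\ge1$, both rings have the following property. There is a finite union of intervals $F=-F$, of total length between $\nu\sqrt L/100$ and $\nu\sqrt L$, on which
\begin{align*}
|G(\omega)|\ge\frac{e^{-\sqrt\nu/2}}{22\sqrt L}.
\end{align*}
In addition, the gated ring has $p\le3/\sqrt L$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:ring}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}(b)]
Form $r$ disjoint rings of length $L=\lfloor k/r\rfloor\ge k/(2r)$. Give each ring its own class and the release rate $\lambda/r\ge\lambda^\epsilon$. Any remaining species are inert, belong to the first class, and are never released. The rings are independent channels. Choose $\sqrt\nu=(\epsilon/2)\ln\lambda$. For large $\lambda$, Lemmas~\ref{lem:ach} and \ref{lem:ring} apply, and they give the total rate
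\begin{align}\label{eq:total}
r\,\frac\beta2\,\ln\frac{e^{-\sqrt\nu}\lambda}{C\,(rpL^{3/2})\,\nu\ln\lambda},\qquad\text{where}\quad\beta\ge\frac{\nu\sqrt L}{200\pi}.
\end{align}
For gated rings, $rpL^{3/2}\le3k$. For plain rings, $rpL^{3/2}\le k^{3/2}$. Under the respective hypotheses on $k$, this quantity is at most $3\lambda^{1-\epsilon}$. The argument of the logarithm in \eqref{eq:total} is then at least $c\lambda^{\epsilon/2}/\ln^3\lambda$, which exceeds $\lambda^{\epsilon/4}$ once $\lambda\ge\lambda_0(\epsilon)$. The rate is therefore at least $c\,\epsilon\,\nu\,r\sqrt L\,\ln\lambda$. Substituting $\nu$ and using $r\sqrt L\ge\sqrt{rk/2}$ gives \eqref{eq:lb}. The plain rings form a lifetime network, which proves the last statement.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:life}]
For $g=f\,\mathbb 1_{[0,\tau]}$, integration by parts gives
\begin{align*}
\I\omega G(\omega)=-f(\tau)e^{-\I\omega\tau}+\int_0^\tau f'(t)e^{-\I\omega t}dt.
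\end{align*}
The integral tends to zero as $|\omega|\to\infty$, so $|G(\omega)|\ge f(\tau)/(2|\omega|)$ for large $|\omega|$. Apply Lemma~\ref{lem:ach} with $F=\{\Omega\le|\omega|\le2\Omega\}$, $\beta=\Omega/\pi$, and $\gamma=f(\tau)/(4\Omega)$. Take $\Omega$ to be a small multiple of $(\lambda/\ln\lambda)^{1/3}$, depending on $\tau$, so that the logarithm in \eqref{eq:ach} is at least $1$. This gives $\capa_\tau(\lambda)\ge c'_\tau(\lambda/\ln\lambda)^{1/3}$ for some $c'_\tau>0$.

If $k\ge\lambda$, there is nothing to prove. Otherwise, \eqref{eq:ub} requires $8c_2\sqrt k\,\ln^3\lambda\ge c'_\tau(\lambda/\ln\lambda)^{1/3}$, and solving for $k$ completes the proof.
\end{IEEEproof}

\section{Conclusions and Future Work}\label{sec:concl}

We treated the chemistry of a molecular timing channel as a resource, measured by its number of species. For homogeneous first-order conversion and degradation, large $\lambda$, and $r\le k\le\lambda^{1-\epsilon}$, the best capacity has order $\sqrt{rk}\,\ln^3\lambda$. No fixed number of species changes the growth in $\lambda$, however the reaction rates are tuned. Polynomial growth requires polynomially many species. Unequal diffusion coefficients and complicated reaction graphs improve on simple rings by at most a constant factor.

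Our constants are far from sharp, and the lower bound does not cover $k$ comparable to or larger than $\lambda$. The model excludes feedback, flow, rates that vary in space, reactions that create additional particles, and reactions between signaling particles. The last of these includes saturated enzymes. Whether any of these mechanisms can beat the square-root law is open.

\appendices

\section{Proof of Lemma \ref{lem:tree}}\label{app:tree}

We use the matrix-tree theorem \cite{chaiken} in the following form. Let $M$ be a $k\times k$ matrix with off-diagonal entries $-a_{ij}\le0$ and row sums $a_{i0}\ge0$. Then $\det M$ is the sum, over the spanning trees of $\{0,1,\dots,k\}$ directed toward $0$, of the product of the $k$ edge weights $a_{ij}$.

For $0\le z\le1$, consider
\begin{align*}
E+\I zH=\tfrac{1+z}2\,WK+\tfrac{1-z}2\,(WK)^{\mathsf T}.
\end{align*}
Both $WK$ and its transpose have nonnegative weights $a_{ij}$ and $a_{i0}$, and the weights depend linearly on the matrix. Each weight of $E+\I zH$ is therefore nonnegative and at most $1+z$ times the corresponding weight of $E$. It follows that
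\begin{align*}
\prod_{j=1}^k(1+z^2\kappa_j^2)^{1/2}=\frac{|\det(E+\I zH)|}{\det E}\le(1+z)^k\le e^{kz}.
\end{align*}
Take $z=1/q$. If $m$ of the $\kappa_j$ have modulus at least $q$, then $2^{m/2}\le e^{k/q}$, so $m\le3k/q$. For $q>3k$ this forces $m=0$, which gives the second assertion.

\section{Proof of Lemma \ref{lem:poi}}\label{app:poi}

Let $\mu_a(t)$ be the stochastic intensity of the class-$a$ reports, given the past of $Y$. The likelihood formula for point processes \cite[Ch. VI]{bremaud} gives
\begin{align}\label{eq:klpp}
\mathsf D\big(P_Y\,\|\,\Poi(\hat\Lambda)\big)=\sum_a\int_0^T\E\,\ell(\mu_a(t),\hat\Lambda_a(t))\,dt .
\end{align}
Let $\chi_j(t)$ be the indicator that particle $j$ has not been reported before time $t$, and let $b_j(t)=\E\chi_j(t)$. An observer who also sees which particle causes each report has the stochastic intensity
\begin{align*}
\mu'_a(t)=\sum_j\chi_j(t)\,\frac{g_{i_ja}(t-x_j)}{b_j(t)}.
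\end{align*}
By \eqref{eq:hazard}, each ratio in this sum is at most $\eta$. In particular, all intensities are bounded. The intensity $\mu_a(t)$ is the conditional expectation of $\mu'_a(t)$ given the past of $Y$, and $\E\mu'_a=\Lambda_a$. Since the particles are independent,
\begin{align*}
\Var\mu_a(t)\le\Var\mu'_a(t)\le\sum_j\frac{g_{i_ja}(t-x_j)^2}{b_j(t)}\le\eta\Lambda_a(t).
\end{align*}
If $\Lambda_a(t)>0$, then $\E\mu_a=\Lambda_a$ and \eqref{eq:ell} give
\begin{align*}
\E\,\ell(\mu_a,\hat\Lambda_a)=\E\,\ell(\mu_a,\Lambda_a)+\ell(\Lambda_a,\hat\Lambda_a)\le\eta+\ell(\Lambda_a,\hat\Lambda_a).
\end{align*}
If $\Lambda_a(t)=0$, then $\mu_a(t)=0$ and the same bound holds. Substituting into \eqref{eq:klpp} proves the lemma.

\section{Proof of Lemma \ref{lem:cover}}\label{app:cover}

Regard a codeword as a measure $X$ on $[0,T)$ with $k$ components, one for each species. Let $\hat X(\omega)=\int e^{-\I\omega t}dX(t)$ and $\omega_l=\pi l/T$ for $l\in\mathbb Z$. The wrapped intensity is a linear function $\Lambda^\circ=\mathcal GX$, whose Fourier coefficient at $\omega_l$ is $G(\omega_l)^{\mathsf T}\hat X(\omega_l)$. Define
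\begin{align*}
\|X\|_-^2=\frac1{2T}\sum_l\frac{|\hat X(\omega_l)|^2}{1+\omega_l^2}.
\end{align*}
Parseval's identity and Theorem~\ref{th:rank}(a) give
\begin{align}\label{eq:Gbound}
\|\mathcal GX\|\le\Gamma\|X\|_-,
\end{align}
for signed measures as well. Put $N_0=(\Gamma^2k\lambda)^6$. Divide $[0,T)$ into unit intervals, and call an interval {\em heavy} if it contains more than $N_0$ releases and {\em light} otherwise. Write $X=X^{\mathrm L}+X^{\mathrm H}$ accordingly.

\subsection{Light Intervals}

The quantity $\|X^{\mathrm L}\|_-$ is the $L^2$ norm of the wrapped convolution of $X^{\mathrm L}$ with $e^{-t}\mathbb 1\{t\ge0\}$. At any time, the components of this function sum to at most $N_0(1+\sum_{j\ge0}e^{-j})\le3N_0$. Hence $\|X^{\mathrm L}\|_-^2\le18N_0^2T$.

Apply Theorem~\ref{th:rank}(b) with $\delta=1/(18\Gamma N_0^2)$. For each $l$ we obtain an orthogonal projection $\Pi_l$ on $\mathbb C^r$, of rank at most $\varrho(\omega_l)$, such that $\|(I-\Pi_l)G(\omega_l)^{\mathsf T}\|\le\delta$. By Theorem~\ref{th:rank}(a), this norm is also at most $\Gamma/(1+\omega_l^2)$. Multiplying the two bounds gives
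\begin{align*}
\|(I-\Pi_l)G(\omega_l)^{\mathsf T}\|^2\le\frac{\delta\Gamma}{1+\omega_l^2}.
\end{align*}
Let $\mathcal U$ be the space of functions whose $l$th Fourier coefficient lies in the range of $\Pi_l$ for every $l$. The squared distance from $\mathcal GX^{\mathrm L}$ to $\mathcal U$ is at most $\delta\Gamma\|X^{\mathrm L}\|_-^2\le T$. By \eqref{eq:Gbound}, the projection of $\mathcal GX^{\mathrm L}$ onto $\mathcal U$ has norm at most $5\Gamma N_0\sqrt T$.

Since $\varrho$ is a step function with bounded support, the complex dimension of $\mathcal U$ satisfies
\begin{align*}
\dim\mathcal U\le\sum_l\varrho(\omega_l)=\frac T\pi\int\varrho+O(1)\le CT\sqrt{rk}\,\ln^2(k\lambda)
\end{align*}
for large $T$. By the volume bound, the ball of radius $5\Gamma N_0\sqrt T$ in $\mathcal U$ is covered by at most $(1+10\Gamma N_0)^{2\dim\mathcal U}$ balls of radius $\sqrt T$. Let $\mathcal Z^{\mathrm L}$ consist of the real parts of their centers. Every $\mathcal GX^{\mathrm L}$ is real, so it lies within $2\sqrt T$ of $\mathcal Z^{\mathrm L}$. Also $\ln|\mathcal Z^{\mathrm L}|\le CT\sqrt{rk}\,\ln^3(k\lambda)$.

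\subsection{Heavy Intervals}

Consider a heavy interval with $N$ releases, and put $\Delta=\lceil N^{1/3}\rceil$. Split the releases of each species, in time order, into consecutive groups of size $\Delta$, with possibly one smaller group at the end. There are at most $N^{2/3}+k\le2N^{2/3}$ groups in total. First move the members of each group to the time of its first member. Then round these times down to multiples of $N^{-2}$. Doing this in every heavy interval produces a measure $\tilde X^{\mathrm H}$.

We compare the cumulative counting functions of $X^{\mathrm H}$ and $\tilde X^{\mathrm H}$. Their difference $\Phi$ vanishes outside the heavy intervals. Within the interval under consideration, the first move changes each of the $k$ counting functions by at most $\Delta$. The second move makes a change whose components sum to at most $N$ pointwise and to at most $1/N$ in integral, so its squared $L^2$ norm is at most $1$. The interval therefore contributes at most $2k\Delta^2+2\le10kN^{2/3}$ to $\|\Phi\|^2$.

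The measure $X^{\mathrm H}-\tilde X^{\mathrm H}$ is the derivative of $\Phi$, so $\|X^{\mathrm H}-\tilde X^{\mathrm H}\|_-\le\|\Phi\|$. The heavy counts exceed $N_0$ and sum to at most $\lambda T$. By \eqref{eq:Gbound},
\begin{align*}
\|\mathcal GX^{\mathrm H}-\mathcal G\tilde X^{\mathrm H}\|^2\le10\,\Gamma^2k\,\lambda T\,N_0^{-1/3}\le10T.
\end{align*}

To describe $\tilde X^{\mathrm H}$, we spend one bit per interval to say whether it is heavy. For each heavy interval we then give $N$, the number of groups, and the species, size, and position of each group. A prefix code does this with at most $CN^{2/3}\ln N\le CN^{5/6}$ bits. The total length is at most $T+C\lambda TN_0^{-1/6}\le CT$. Hence $\mathcal G\tilde X^{\mathrm H}$ ranges over a set $\mathcal Z^{\mathrm H}$ with $\ln|\mathcal Z^{\mathrm H}|\le CT$.

The set $\mathcal Z=\mathcal Z^{\mathrm L}+\mathcal Z^{\mathrm H}$ has the required size, and it approximates every $\Lambda^\circ$ within $(2+\sqrt{10})\sqrt T\le6\sqrt T$.

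\section{Proof of Lemma \ref{lem:ach}}\label{app:ach}

\subsection{Signals}

Let $e_1,\dots,e_N$ be the functions $\sqrt{2/T}\cos\omega t$ and $\sqrt{2/T}\sin\omega t$ on $[0,T]$, where $\omega$ ranges over the positive multiples of $2\pi/T$ in $F$. They are orthonormal, $\sum_je_j(t)^2=N/T$, and $N=\beta T+O(1)$.

Define $\alpha>0$ by $\alpha^2N/T=\lambda^2/(32\ln\lambda)$. For $x\in[-\alpha,\alpha]^N$, put $s_x=\sum_jx_je_j$, and let $u_x$ be the function $\lambda/2+s_x$ clipped to $[0,\lambda]$. If $x$ is uniform on the cube, Hoeffding's inequality gives, for $v\ge0$,
\begin{align*}
\Pr\{|s_x(t)|>\lambda/2+v\}\le2\lambda^{-4}\exp(-16v^2\ln\lambda/\lambda^2).
\end{align*}
The mean square clipping error at each time is thus at most $1/(8\lambda^2\ln\lambda)\le1/4$. By Markov's inequality, the set
\begin{align*}
\mathcal S=\{x:\|u_x-\lambda/2-s_x\|^2\le T/2\}
\end{align*}
occupies at least half of the cube.

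To send $x\in\mathcal S$, release particles at the points of a Poisson process with intensity $u_x$. Since $\int s_x=0$, the expected number of particles is at most $\lambda T/2+T\le3\lambda T/4$. The budget is therefore exceeded with probability $o(1)$, uniformly in $x$. In that event we release nothing and count an error.

\subsection{Noise}

Apart from that event, the output is a Poisson process with intensity $\Lambda=u_x*g\le\lambda p$. The receiver computes $y_j=\int_0^Te_j\,dY$.

On $[0,T]$, $\Lambda$ differs from the $T$-periodic convolution of $u_x$ with $g$ by at most $\lambda\int_t^\infty g$ at time $t$. This difference has $L^2$ norm $o(\sqrt T)$. Periodic convolution has norm at most $p$, and it maps constants to constants. On the span of the $e_j$ it acts as a matrix $\Psi$ whose singular values are at least $\gamma$. Consequently, for large $T$,
\begin{align*}
|\E y-\Psi x|\le p\sqrt{T/2}+o(\sqrt T)\le\sqrt{\lambda pN}.
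\end{align*}

The covariance matrix $\Sigma$ of $y$ has entries $\int e_je_l\Lambda$, so $\Sigma\preceq\lambda pI$ and $\E|y-\E y|^2\le\lambda pN$. The fourth cumulants of Poisson integrals give
\begin{align*}
\Var|y-\E y|^2=2\|\Sigma\|_F^2+\int_0^T\Big(\sum_je_j^2\Big)^2\Lambda\,dt=O(T).
\end{align*}
By Chebyshev's inequality, $|y-\Psi x|\le3\sqrt{\lambda pN}$ with probability $1-o(1)$, uniformly over $\mathcal S$.

\subsection{Codebook}

Choose a maximal subset of $\mathcal S$ whose points are more than $d_0=6\sqrt{\lambda pN}/\gamma$ apart. Decoding to the nearest $\Psi x$ then has vanishing error probability. By maximality, the balls of radius $d_0$ around these points cover $\mathcal S$. Each ball has volume at most $(2\pi ed_0^2/N)^{N/2}$, so the number of points is at least
\begin{align*}
\frac12\Big(\frac{4\alpha^2N}{2\pi e\,d_0^2}\Big)^{N/2}=\frac12\Big(\frac{\gamma^2\lambda T}{576\pi e\,pN\ln\lambda}\Big)^{N/2}.
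\end{align*}
Since $576\pi e<5000$ and $N/T\to\beta$, the rate \eqref{eq:ach} is achieved. Finally, some realization of the Poisson releases, one for each message, has average error probability no larger than the mean. Fixing it gives a deterministic code.

\section{Proof of Lemma \ref{lem:ring}}\label{app:ring}

Let $L_0=L$ for the plain ring and $L_0=\lceil\sqrt L\rceil$ for the gated ring. Put $b=e^{-1/10}$. For $m$ modulo $L$, define
\begin{align*}
z_m=\exp\Big(\frac{-1/10+2\pi\I m}L\Big),\qquad\mu_m=L\nu(1-z_m),\qquad a_m=\frac1L\sum_{j<L_0}z_m^{-j}.
\end{align*}
After $n$ reaction steps, a particle is alive and reportable with probability
\begin{align*}
b^{\lfloor n/L\rfloor}\,\mathbb 1\{n\bmod L<L_0\}=\sum_ma_mz_m^n .
\end{align*}
The number of steps by time $t$ is Poisson with mean $L\nu t$. Hence $g(t)=f(t)\sum_ma_me^{-\mu_mt}$, and
\begin{align}\label{eq:ringG}
G(\omega)=\sum_ma_m\,\varphi(\mu_m+\I\omega).
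\end{align}

\subsection{Frequency Windows}

Call an integer $m$ {\em coherent} if $|m|\le\sqrt L/20$. For such $m$,
\begin{align*}
0<\re\mu_m\le\nu\big(\tfrac1{10}+2\pi^2m^2/L\big)\le0.15\,\nu .
\end{align*}
Let $F_m=\{\omega:|\omega+\im\mu_m|\le\nu/10\}$. On $F_m$ we have $|\mu_m+\I\omega|\le\nu/4$. If $m'$ is at cyclic distance $j\ge1$ from $m$, then $|\mu_m-\mu_{m'}|=2L\nu e^{-1/(10L)}\sin(\pi j/L)$, and so
\begin{align}\label{eq:sep}
3.6\,j\nu\le|\mu_m-\mu_{m'}|\le2\pi j\nu .
\end{align}
Thus $|\mu_{m'}+\I\omega|\ge2j\nu$ on $F_m$. In particular, the windows $F_m$ are disjoint. Their union $F$ over the coherent $m$ is symmetric. Its length is $(\nu/5)(2\lfloor\sqrt L/20\rfloor+1)$, which lies between $\nu\sqrt L/100$ and $\nu\sqrt L$. By \eqref{eq:phi}, for $\omega\in F_m$,
\begin{align}\label{eq:dom}
|\varphi(\mu_m+\I\omega)|\ge e^{-\sqrt\nu/2},\qquad|\varphi(\mu_{m'}+\I\omega)|\le e^{-\sqrt{j\nu}}.
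\end{align}

\subsection{Coefficients}

We claim that, for coherent $m$ and for $m'$ at cyclic distance $j\ge1$,
\begin{align}\label{eq:coef}
|a_m|\ge\frac1{11\sqrt L},\qquad|a_{m'}|\le71\,j\,|a_m| .
\end{align}

For the plain ring, summing the geometric series gives $a_m=(b^{-1}-1)z_m\nu/\mu_m$. We have $(b^{-1}-1)|z_m|\ge1-b\ge1/11$ and $|\mu_m|\le\nu(1/10+2\pi|m|)\le\nu\sqrt L$. This proves the first bound. Next, $|\mu_{m'}|\ge L\nu(1-e^{-1/(10L)})\ge\nu/11$. By \eqref{eq:sep}, $|a_{m'}/a_m|=|\mu_m/\mu_{m'}|\le1+22\pi j\le71j$.

For the gated ring, every term in every $a_{m'}$ has modulus between $1$ and $b^{-1}$. When $m$ is coherent, the terms of $a_m$ have arguments of modulus at most $\pi/10$. Hence $|a_m|\ge0.9L_0/L$, while $|a_{m'}|\le1.2L_0/L\le2.4/\sqrt L$ for all $m'$. This proves \eqref{eq:coef}.

\subsection{Conclusion}

At most two indices lie at each cyclic distance. Combining \eqref{eq:ringG}, \eqref{eq:dom}, and \eqref{eq:coef}, we obtain on $F_m$
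\begin{align*}
|G(\omega)|\ge|a_m|\Big(e^{-\sqrt\nu/2}-142\sum_{j\ge1}je^{-\sqrt{j\nu}}\Big)\ge\frac{e^{-\sqrt\nu/2}}{22\sqrt L},
\end{align*}
provided that $\nu$ exceeds an absolute constant. Finally, $0\in F_0$. For the gated ring and large $\nu$, \eqref{eq:dom} therefore gives
\begin{align*}
p=G(0)\le\frac{2.4}{\sqrt L}\Big(1+2\sum_{j\ge1}e^{-\sqrt{j\nu}}\Big)\le\frac3{\sqrt L}.
\end{align*}

\begin{thebibliography}{99}

\bibitem{sri12} K.~V. Srinivas, A.~W. Eckford, and R.~S. Adve, ``Molecular communication in fluid media: The additive inverse Gaussian noise channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~7, 2012.

\bibitem{rose16} C.~Rose and I.~S. Mian, ``Inscribed matter communication: Part I,'' \emph{IEEE Trans. Mol. Biol. Multi-Scale Commun.}, vol.~2, no.~2, 2016.

\bibitem{farsad} N.~Farsad, Y.~Murin, A.~Eckford, and A.~Goldsmith, ``Capacity limits of diffusion-based molecular timing channels,'' arXiv:1602.07757, 2016.

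\bibitem{eckchae} A.~W. Eckford and C.-B. Chae, ``Scaling laws for molecular communication,'' arXiv:1404.0346, 2014.

\bibitem{lti} H.~Arjmandi, G.~Aminian, A.~Gohari, M.~Nasiri-Kenari, and U.~Mitra, ``Capacity of diffusion based molecular communication networks over LTI-Poisson channels,'' arXiv:1410.3988, 2014.

\bibitem{chou} C.~T. Chou, ``Molecular communication networks with general molecular circuit receivers,'' arXiv:1312.5486, 2013.

\bibitem{noel} A.~Noel, K.~C. Cheung, and R.~Schober, ``Improving receiver performance of diffusive molecular communication with enzymes,'' \emph{IEEE Trans. NanoBiosci.}, vol.~13, no.~1, 2014.

\bibitem{jamali} V.~Jamali, N.~Farsad, R.~Schober, and A.~Goldsmith, ``Diffusive molecular communications with reactive molecules: Channel modeling and signal design,'' arXiv:1902.11152, 2019.

\bibitem{aldous} D.~Aldous and L.~Shepp, ``The least variable phase type distribution is Erlang,'' \emph{Stochastic Models}, vol.~3, no.~3, 1987.

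\bibitem{dd} N.~Dmitriev and E.~Dynkin, ``On characteristic roots of stochastic matrices,'' \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, vol.~10, 1946.

\bibitem{barato} A.~C. Barato and U.~Seifert, ``Coherence of biochemical oscillations is bounded by driving force and network topology,'' arXiv:1701.05848, 2017.

\bibitem{baumann} M.~Baumann and C.~Linnhoff-Popien, ``Can one hear the size of a clock?'' arXiv:2611.10252, 2026.

\bibitem{yilmaz} H.~B. Yilmaz, A.~C. Heren, T.~Tugcu, and C.-B. Chae, ``Three-dimensional channel characteristics for molecular communications with an absorbing receiver,'' \emph{IEEE Commun. Lett.}, vol.~18, no.~6, 2014.

\bibitem{vn} J.~von Neumann, ``Eine Spektraltheorie f\"ur allgemeine Operatoren eines unit\"aren Raumes,'' \emph{Math. Nachr.}, vol.~4, 1951.

\bibitem{hj} R.~A. Horn and C.~R. Johnson, \emph{Topics in Matrix Analysis}. Cambridge University Press, 1991.

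\bibitem{tang} J.~Tang and Y.~Polyanskiy, ``Capacity of noisy permutation channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, no.~7, 2023.

\bibitem{chaiken} S.~Chaiken, ``A combinatorial proof of the all minors matrix tree theorem,'' \emph{SIAM J. Algebraic Discrete Methods}, vol.~3, no.~3, 1982.

\bibitem{bremaud} P.~Br\'emaud, \emph{Point Processes and Queues: Martingale Dynamics}. Springer, 1981.

\end{thebibliography}

\end{document}
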